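# A randomized fixed-parameter algorithm for undirected general routing with visit bounds and small integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the general routing problem (GRP) on an arbitrary undirected graph, without triangle inequality, where every vertex and every edge has a lower and an upper bound on how often the tour may use it. Let $k$ be the number of connected components of the subgraph formed by the elements with a positive lower bound. For integer costs between $0$ and $W$ we give a randomized algorithm which finds an optimal tour in time $2^k(LW)^{O(1)}$, where $L$ is the input length. Neither the size of the components nor the number of upper bounds enters the exponent. For arbitrary nonnegative integer costs we obtain a randomized $(1+\varepsilon)$-approximation in time $2^k(L/\varepsilon)^{O(1)}$ which respects all bounds. The corresponding problem for connected subgraphs with degree bounds, where odd degrees are allowed, is W[1]-hard.

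*Keywords:* Analysis of algorithms, combinatorial problems, parameterized complexity, randomized algorithms

## 1. Introduction

Many routing problems ask for a cheapest closed walk which serves a prescribed part of a network. The prescribed part consists of all vertices in the traveling salesman problem (TSP), of all edges in the chinese postman problem, and of some edges in the rural postman problem (RPP). The general routing problem (GRP) of Orloff [15] prescribes both vertices and edges. In the version studied by Jansen [11], a required vertex must be visited exactly once, so there are upper bounds as well as lower bounds. We allow both kinds of bounds on every vertex and every edge of an undirected graph, and call this the *bounded GRP*.

These problems are NP-hard in general. For complete graphs with triangle inequality Jansen [11] approximates the GRP with ratio $\frac32$, and for the RPP this ratio has recently been improved [13]. For the bounded GRP even feasibility is NP-complete, since it includes the hamiltonian cycle problem.

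The classical explanation for the difficulty is the number $k$ of connected components of the required part. For $k=1$ a matching algorithm suffices. For constant $k$ the RPP is polynomial [9], and Jansen ends his paper with the same observation for the GRP. Gutin, Wahlström and Yeo [10] solve the RPP with polynomially bounded integer costs in randomized time $2^kn^{O(1)}$, where $n$ is the number of vertices. All these algorithms replace the pieces of the tour between required vertices by independently chosen shortest paths. This is not possible when the rest of the network has upper bounds, because the pieces then compete for vertices and edges.

With upper bounds, the known exponents count single elements instead of components. Björklund, Husfeldt and Taslaman [4] find a shortest simple cycle through $t$ given vertices or edges in randomized time $2^tn^{O(1)}$; see also [19], and [1] for walks with edge capacities. Kowalik et al. [12] treat prescribed numbers of visits at all vertices with an exponential factor $2^n$. For the bounded GRP we know of no earlier algorithm, even a randomized one for unit costs, which is polynomial for each fixed $k$.

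In this paper we show that counting components is enough. For integer costs in $[0,W]$ the bounded GRP can be solved in randomized time $2^k(LW)^{O(1)}$, where $L$ is the input length and the bounds are written in binary (Theorem 3.8). Larger costs admit an approximation scheme with the same dependence on $k$ (Theorem 3.9). For example, one can decide in randomized time $2^kL^{O(1)}$ whether a given subgraph with $k$ components lies on a closed walk without repeated edges. This is NP-complete for unbounded $k$ [16].

The idea is to weight a path between terminals $t,t'$ by the difference of two variables $p_t,p_{t'}$. A set of components which is cut off from the others does not notice a common shift of its variables, and this lets us separate connected from disconnected solutions. The path weights come from the reduction of Mader's path packing problem to matroid parity [14], [17, Chapter 73]. Cancellation of cycles in characteristic two and sieving by inclusion–exclusion are used as in [3,19], and incidence determinants certify connectivity as in [5]. Our treatment of large bounds and large costs follows the plan of [12]. The new step is the connectivity test of Lemma 3.1, which works for an unbounded number of disjoint paths.

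We do not remove the randomization, or the dependence of the exact algorithm on $W$. To our knowledge both questions are open even for the RPP. For a survey of the complexity of such problems we refer to [2].

## 2. Definitions and disjoint paths

An instance consists of an undirected multigraph $G=(V,E)$ without loops, with $n$ vertices and $m$ edges, integer costs $c(e)\ge0$, and integers $0\le a(w)\le b(w)$ for all $w\in V\cup E$. We describe a closed walk by the numbers $x(e)$ of traversals of its edges. The number of visits of a vertex is then

$$x(v)=\tfrac12\sum_{e\ni v}x(e). \tag{1}$$

An integer vector $x$ on $V\cup E$ is *balanced* if it satisfies (1), and *admissible* if in addition $a\le x\le b$. An admissible vector is a *tour* if its support, the set of edges with $x(e)>0$, forms a connected graph. We write $c(x)=\sum_{e\in E}c(e)x(e)$ for any vector $x$, and $C_{opt}$ for the minimum cost of a tour.

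The *required graph* consists of the vertices with $a(v)>0$ and of the edges with $a(e)>0$ together with their ends. Let $U$ be its vertex set and let $K_1,\dots,K_k$ be its components. We assume $k\ge1$. An admissible vector is a *weak tour* if $U$ lies in one component of its support. Deleting the other components gives a tour of no larger cost, so the minimum cost of a weak tour is also $C_{opt}$.

A missing upper bound can be replaced by $A(n+1)$, where $A=\sum_w a(w)$. To see this, mark at most $A$ steps of a feasible closed walk which meet all lower bounds. If the walk has more than $A(n+1)$ steps, then $n+1$ consecutive steps are unmarked. They contain a closed subwalk, which can be deleted. The GRP of [11] is therefore a special case.

Let us now recall how disjoint paths are expressed by a Pfaffian. Let $H$ be a simple graph whose nodes are divided into *terminals* $T$ and other nodes $S$. A *linkage* $\mathcal P$ is a set of node-disjoint paths such that each path joins two different terminals, has its inner nodes in $S$, and every terminal is an end of a path. We denote the ends of a path $P$ by $t(P)$ and $t'(P)$.

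All polynomials have characteristic two. Take a variable $y_f$ for each edge $f$ of $H$ and a variable $p_t$ for each terminal. The symmetric matrix $M$ has one index for each terminal and two indices $s^0,s^1$ for each $s\in S$. Its nonzero entries are

- $M(s^0,s^1)=1$ for $s\in S$;
- $M(r^0,s^1)=M(r^1,s^0)=y_f$ for an edge $f=\{r,s\}\subseteq S$;
- $M(t,s^0)=y_fp_t$ and $M(t,s^1)=y_f$ for an edge $f=\{t,s\}$ with $t\in T$, $s\in S$;
- $M(t,t')=y_f(p_t+p_{t'})$ for an edge $f=\{t,t'\}\subseteq T$.

The Pfaffian $\operatorname{Pf}M$ is the sum, over all perfect matchings of the indices, of the product of the matched entries. It satisfies $(\operatorname{Pf}M)^2=\det M$. The next lemma is a matrix form of the reduction in [17, Chapter 73]. We prove the form that we need.

**Lemma 2.1.** *We have*

$$\operatorname{Pf}M=\sum_{(\mathcal P,D)}\ \prod_{f\in E(\mathcal P)}y_f\ \prod_{f\in D}y_f^2\ \prod_{P\in\mathcal P}\bigl(p_{t(P)}+p_{t'(P)}\bigr),$$

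*where $\mathcal P$ is a linkage and $D$ is a matching of $H$, possibly empty, on the nodes not used by $\mathcal P$.*

**Proof.** Take a perfect matching of the indices which uses only nonzero entries. Discard the pairs $\{s^0,s^1\}$ and replace each other pair by its edge of $H$. In the resulting multiset of edges each terminal has degree 1, and each node of $S$ has degree 0 or 2. Its components are paths which form a linkage, cycles of length at least 3 in $S$, and doubled edges in $S$.

Fix such a multiset. The matchings which produce it are chosen independently on the components. The two edges at a node of $S$ use its two different indices, and an edge inside $S$ joins indices with different superscripts. Hence one choice determines the matching along a whole component.

A path from $t$ to $t'$ with inner nodes arises in two ways, with factors $p_t$ and $p_{t'}$ besides its edge variables. A path with one edge has the factor $p_t+p_{t'}$ by definition. A cycle arises in two ways with equal products, and these cancel. A doubled edge $f=\{r,s\}$ arises only from the pairs $\{r^0,s^1\}$ and $\{r^1,s^0\}$, and contributes $y_f^2$. □

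For example, take terminals $1,2,3,4$, one further node $s$, and the edges $12,34,24,1s,3s$. There are two linkages, and

$$\operatorname{Pf}M=y_{12}y_{34}(p_1+p_2)(p_3+p_4)+y_{1s}y_{3s}y_{24}(p_1+p_3)(p_2+p_4). \tag{2}$$

## 3. Algorithm for the bounded GRP

We first solve a problem about linkages. Suppose that $T$ is partitioned into classes $T_1,\dots,T_k$, some of which may be empty, and let $i(t)$ be the class of $t$. The *pattern* of a linkage is the multigraph on $\{1,\dots,k\}$ which has, for each path, an edge between the classes of its ends. Loops are allowed. A linkage is *connected* if its pattern is connected.

Introduce variables $u_t$ for $t\in T$ and $\lambda_2,\dots,\lambda_k$. Put $\lambda_1=0$ and substitute

$$p_t=u_t+\lambda_{i(t)}. \tag{3}$$

**Lemma 3.1.** *For a linkage $\mathcal P$, let $\Theta(\mathcal P)$ be the coefficient of $\lambda_2\cdots\lambda_k$ in $\prod_{P\in\mathcal P}(p_{t(P)}+p_{t'(P)})$. Then $\Theta(\mathcal P)$ is a nonzero polynomial in the variables $u_t$ if and only if $\mathcal P$ is connected.*

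**Proof.** Write the factor of $P$ as $\eta_P+\mu_P$, where

$$\eta_P=u_{t(P)}+u_{t'(P)},\qquad \mu_P=\lambda_{i(t(P))}+\lambda_{i(t'(P))}.$$

To get degree $k-1$ in the $\lambda_i$, we must choose $\mu_P$ for a set $B$ of $k-1$ paths and $\eta_P$ for the others. The coefficient of $\lambda_2\cdots\lambda_k$ in $\prod_{P\in B}\mu_P$ is the permanent of the coefficient matrix of these linear forms. In characteristic two this is its determinant.

This matrix is the incidence matrix of $B$ in the pattern, taken over $GF(2)$, with row 1 deleted. Its determinant is 1 if $B$ is a spanning tree, and 0 otherwise. Therefore

$$\Theta(\mathcal P)=\sum_{B\text{ spanning tree}}\ \prod_{P\in\mathcal P\setminus B}\eta_P .$$

Different paths have disjoint ends, so the $\eta_P$ are algebraically independent. Thus the terms of different trees do not cancel. □

Now let the edges of $H$ have integer costs $c(f)\in[0,W]$, where $W\ge1$. Let $h$ be the number of edges and $N$ the order of $M$. Let $q^*$ be the minimum cost of a connected linkage, with $q^*=\infty$ if there is none.

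**Algorithm 3.2.**

(1) Take the smallest field of characteristic two with at least $2(h+1)(N+1)W$ elements. Choose values for all $y_f$ and $u_t$ in it, independently and uniformly.

(2) For $I\subseteq\{2,\dots,k\}$ define $M_I(z,\tau)$ from $M$ and (3) as follows. Replace $y_f$ by $y_fz^{c(f)}$, put $\lambda_i=\tau$ for $i\in I$, and put $\lambda_i=0$ for $i\notin I$.

(3) Compute $\Phi(z,\tau)=\sum_I\operatorname{Pf}M_I(z,\tau)$ by interpolation from a grid of $(NW+1)\times(N+1)$ points.

(4) Return the least $q$ for which $z^q\tau^{k-1}$ has a nonzero coefficient in $\Phi$, or $\infty$ if there is none.

**Lemma 3.3.** (1) *Algorithm 3.2 returns a value $q\ge q^*$, with equality with probability at least $1-1/(2(h+1))$.*

(2) *If $q^*<\infty$, then $h+1$ calls find a connected linkage of cost $q^*$ with probability at least $\frac12$.*

(3) *The time of a call is $2^k$ times a polynomial in $N$, $k$ and $W$. The space is polynomial in these numbers.*

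**Proof.** (1) Regard $y_f$ and $u_t$ as variables for the moment. A monomial in the $\lambda_i$ which misses exactly $j$ of the variables $\lambda_2,\dots,\lambda_k$ survives for $2^j$ sets $I$. So it cancels in $\Phi$ unless $j=0$. The only monomial of degree $k-1$ with $j=0$ is $\lambda_2\cdots\lambda_k$. By Lemma 2.1, the coefficient of $\tau^{k-1}$ in $\Phi$ is

$$\sum_{(\mathcal P,D)}z^{c(\mathcal P)+2c(D)}\,\Theta(\mathcal P)\prod_{f\in E(\mathcal P)}y_f\prod_{f\in D}y_f^2 .$$

By Lemma 3.1 exactly the connected linkages contribute. Since $c(D)\ge0$, no power of $z$ below $q^*$ occurs.

Different pairs $(\mathcal P,D)$ have different monomials in the $y_f$. If $q^*<\infty$, an optimal connected linkage with $D=\emptyset$ therefore shows that the coefficient of $z^{q^*}$ is a nonzero polynomial. Its total degree is at most $N$. A nonzero polynomial of degree at most $N$ vanishes at a uniformly random point over a finite field $\mathbb F$ with probability at most $N/|\mathbb F|$ [18]. This gives the claim.

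(2) Compute $q$ for $H$. Then consider the edges one by one. Delete an edge if a new call, on the current graph without this edge, returns at most $q$. With probability at least $\frac12$ all calls return the correct value. In that case the final graph contains a connected linkage of cost $q^*$. It has no further edge, since such an edge would have been deleted when it was considered.

(3) The field has polynomial size and can be constructed by exhaustive search. At each grid point we add $2^{k-1}$ Pfaffians, one after the other. Each is the unique square root of a determinant in the field. □

Next we turn an instance of the bounded GRP into a graph $H$. Its size will be polynomial in $n$, $m$ and the values of the bounds.

For each edge $e=\{v,w\}$ take $b(e)-a(e)$ disjoint edges of cost $c(e)$, called *links*. One end of each link is a *port of $v$* and the other is a *port of $w$*. Let $\pi(v)$ be the number of ports of $v$. Each vertex $v$ also gets some nodes called *hubs*, and each of its hubs is joined to each of its ports. All edges other than links have cost 0.

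A vertex $v\notin U$ gets $b(v)$ hubs. Its ports and hubs belong to $S$.

For $v\in U$, put $r(v)=\sum_{e\ni v}a(e)$ and consider the set

$$\Delta(v)=\{\,j : 0\le j\le\pi(v),\ \ j+r(v)\text{ is even},\ \ 2a(v)\le j+r(v)\le2b(v)\,\}.$$

If it is empty, no tour exists. Otherwise it has the form $\{\ell,\ell+2,\dots,\ell+2\sigma\}$. We give $v$ exactly $\pi(v)-\ell$ hubs and join $\sigma$ disjoint pairs of them by edges. This is possible because $\ell+2\sigma\le\pi(v)$. If $v$ lies in $K_i$, all its ports and hubs are terminals of class $i$.

**Lemma 3.4.** (1) *Let $\mathcal P$ be a connected linkage of $H$, and let $x(e)$ be $a(e)$ plus the number of links of $e$ used by $\mathcal P$. Then $x$ is a weak tour of cost $c(a)+c(\mathcal P)$.*

(2) *For every tour $x$ there is a connected linkage of cost $c(x)-c(a)$.*

**Proof.** (1) The cost and the bounds on the edges are clear. Let $v\in U$. Each port and each hub of $v$ meets exactly one edge of $\mathcal P$. If $\mathcal P$ uses $j\le\sigma$ edges between hubs of $v$, the other $\pi(v)-\ell-2j$ hubs are matched to ports. So exactly $\ell+2j\in\Delta(v)$ ports use their links. Hence $x(v)$ is an integer within its bounds.

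Let $v\notin U$, so that $a$ is zero at $v$ and on its edges. No path ends at a port or hub of $v$. Each maximal subpath on these nodes is entered and left by links at two different ports. It contains a hub, since ports of $v$ are not adjacent. Thus $x(v)$ is the number of these subpaths, which is at most $b(v)$.

Every path of $\mathcal P$ gives a walk in the support of $x$ between the vertices to which its ends belong. The support also contains all required edges. Since the pattern is connected, $U$ lies in one component.

(2) Take an Euler tour of the multigraph given by $x$, and mark $a(e)$ traversals of each edge $e$. Assign different links to the unmarked traversals, and different hubs to the visits of vertices outside $U$. Cut the Euler tour at every visit of $U$.

A marked traversal has both ends in one $K_i$, and forms a piece by itself. Every other piece becomes a path of $H$ between two terminal ports, with inner nodes in $S$. These paths are disjoint. Their pattern is connected, because the Euler tour visits every $K_i$.

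At $v\in U$ these paths use $2x(v)-r(v)=\ell+2j$ ports, for some $0\le j\le\sigma$. Take $j$ edges between hubs of $v$, and match the other $\pi(v)-\ell-2j$ hubs to the unused ports. This completes the linkage at no cost. □

It remains to make the bounds small. Edmonds and Johnson [6] showed that an integer linear program with equations and bounded variables is solvable in polynomial time if its matrix is integral and the absolute values in each column sum to at most 2; see [17, Chapter 36]. After multiplication by 2, the equations (1) have this form. So we can compute an admissible vector $x^\circ$ of minimum cost, or find that there is none. Put $R=2n^2$.

**Lemma 3.5.** *If a tour exists, then some weak tour $x^*$ of cost $C_{opt}$ satisfies $|x^*(e)-x^\circ(e)|\le R$ for all $e\in E$.*

**Proof.** We first show that every balanced vector $g$ is a sum of nonzero balanced vectors $g_i$ with $\|g_i\|_1\le2n$, whose nonzero entries have the same signs as the corresponding entries of $g$.

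Take $|g(e)|$ copies of each edge $e$, red if $g(e)>0$ and blue otherwise. Add $|g(v)|$ loops at each vertex $v$, blue if $g(v)>0$ and red otherwise. By (1), each vertex has as many red as blue edge ends. Pairing them splits this multigraph into closed trails of even length whose colors alternate. In a shortest such trail the vertices at even positions are distinct, so it has at most $2n$ edges. Counting its edges and loops with the signs of $g$ gives a vector $g_1$ as desired. Subtract it and repeat.

Now choose a weak tour $x^*$ of cost $C_{opt}$ with $\|x^*-x^\circ\|_1$ minimum, and decompose

$$x^\circ-x^*=g_1+\dots+g_q$$

in this way. The vectors $x^*+g_i$ and $x^\circ-g_i$ lie between $x^*$ and $x^\circ$ in every coordinate, so they are admissible. The optimality of $x^\circ$ gives $c(g_i)\le0$.

Let $Z$ be a spanning tree of the component of the support of $x^*$ which contains $U$. If $x^*+g_i$ were positive on all edges of $Z$, it would be an optimal weak tour closer to $x^\circ$. Hence for each $i$ there is an edge $e\in Z$ with $g_i(e)=-x^*(e)$. Two indices cannot have the same edge, since then $x^\circ(e)<0$. So $q\le n-1$ and $\|x^*-x^\circ\|_1\le R$. □

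Define a balanced vector $d$ by (1) and

$$d(e)=2\max\{0,\lfloor(x^\circ(e)-R-1)/2\rfloor\}.$$

The *reduced instance* has the same graph and costs. For $w\in V\cup E$ its bounds are

$$a'(w)=\begin{cases}0&\text{if }a(w)=0,\\ \max\{1,\,a(w)-d(w)\}&\text{otherwise,}\end{cases}\qquad b'(w)=\min\{b(w)-d(w),\,(2R+2)m\}.$$

In particular, the required graph is unchanged.

**Lemma 3.6.** (1) *If $x'$ is a weak tour of the reduced instance, then $x'+d$ is a weak tour of the given instance.*

(2) *If the given instance has a tour, then $a'\le b'$ and the reduced instance has a weak tour of cost $C_{opt}-c(d)$.*

**Proof.** (1) We have $a\le a'+d$ and $b'+d\le b$. Adding $d$ keeps the vector balanced and can only enlarge its support.

(2) Take $x^*$ from Lemma 3.5 and put $x'=x^*-d$. If $d(e)>0$, then $d(e)\le x^\circ(e)-R-1<x^*(e)$. So $x'$ is nonnegative and has the same support as $x^*$. It is balanced, hence $x'(w)\ge1$ whenever $a(w)>0$. Together with $x'\ge a-d$ this gives $x'\ge a'$.

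Also $d(e)\ge x^\circ(e)-R-2$, so $x'(e)\le2R+2$ and $x'(v)\le(R+1)m$. Together with $x'\le b-d$ this gives $x'\le b'$. □

The complete algorithm is the following.

**Algorithm 3.7.**

(1) Compute an admissible vector $x^\circ$ of minimum cost. If there is none, stop.

(2) Form the reduced instance. If $a'(w)>b'(w)$ for some $w$, stop.

(3) Construct $H$ for the reduced instance. If some set $\Delta(v)$ is empty, stop.

(4) Search for a cheapest connected linkage as in Lemma 3.3(2). If the result is not a connected linkage, stop.

(5) Convert the linkage into a weak tour $x'$ by Lemma 3.4(1).

(6) Output the component of $x'+d$ which contains $U$.

**Theorem 3.8.** *Consider an instance of the undirected bounded GRP with input length $L$, integer costs in $[0,W]$ where $W\ge1$, and a required graph with $k$ components. Algorithm 3.7 runs in time $2^k(LW)^{O(1)}$ and space $(LW)^{O(1)}$. Every vector that it outputs is a tour. If a tour exists, it outputs an optimal tour with probability at least $\frac12$.*

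**Proof.** After step (2) all bounds are $O(n^2m)$. So $H$ has size polynomial in $n$ and $m$, and Lemma 3.3(3) gives the time and space. Every output is a tour by Lemmas 3.4(1) and 3.6(1).

Suppose that a tour exists. Then the algorithm does not stop in steps (1)–(3), and Lemmas 3.4 and 3.6 give

$$C_{opt}=c(d)+c(a')+q^*. \tag{4}$$

With probability at least $\frac12$, step (4) finds a connected linkage of cost $q^*$. Then $x'+d$ has cost $C_{opt}$, and step (6) does not increase the cost. □

Taking the best of $j$ independent runs reduces the failure probability to $2^{-j}$. Only step (4) needs small costs, so for large costs we can round at that point.

**Theorem 3.9.** *For the undirected bounded GRP with arbitrary nonnegative integer costs, and for $0<\varepsilon\le1$, there is a randomized algorithm with running time $2^k(L/\varepsilon)^{O(1)}$ which outputs only tours. If a tour exists, then with probability at least $\frac12$ it outputs one of cost at most $C_{opt}+\varepsilon(C_{opt}-c(a))$.*

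**Proof.** Run step (4) once for each value $\theta$ which is 0 or the cost of an edge of $H$. In this run delete the edges of cost greater than $\theta$. If $\theta>0$, replace each remaining cost $c(f)$ by $\lfloor hc(f)/(\varepsilon\theta)\rfloor\le h/\varepsilon$, where $h$ is the original number of edges of $H$. Among the connected linkages found, keep one of least true cost.

Consider the run in which $\theta$ is the largest edge cost of an optimal connected linkage, with $\theta=0$ if $q^*=0$. If $\theta=0$, a successful run finds a linkage of cost 0. Otherwise rounding loses less than $\varepsilon\theta/h$ per edge, so a successful run finds a linkage of true cost at most $q^*+\varepsilon\theta\le(1+\varepsilon)q^*$. Finally $a'+d\ge a$, and so (4) gives $q^*\le C_{opt}-c(a)$. □

To illustrate the connectivity test, return to example (2) with the classes $T_1=\{1,2\}$ and $T_2=\{3,4\}$. Substitution (3) adds $\lambda_2$ to both $p_3$ and $p_4$. The first term belongs to a disconnected linkage and does not depend on $\lambda_2$. In the second term the coefficient of $\lambda_2$ is

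$$y_{1s}y_{3s}y_{24}\bigl((u_1+u_3)+(u_2+u_4)\bigr).$$

Its two summands belong to the two spanning trees of the pattern. Counting the trees modulo 2 would give zero, and the variables $u_t$ prevent this cancellation.

We close with two limits of Theorem 3.8. In a directed graph it is NP-complete to decide whether a simple cycle passes through two given vertices [8]. So the directed bounded GRP is hard already for $k=2$.

The even degrees of a tour are needed as well. In the *degree version* of the problem, the bounds at $v$ apply to $\sum_{e\ni v}x(e)$, this sum may be odd, and the support must still be connected.

**Theorem 3.10.** *The degree version is W[1]-hard with parameter $k$, even for costs in $\{0,1,2\}$.*

**Proof.** We reduce from the following problem, which is W[1]-hard with parameter $\kappa$ [7]. Given a graph with vertex classes $V_1,\dots,V_\kappa$ of size $q$, where $\kappa\ge2$, decide whether it has a clique with one vertex in each class.

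Take a vertex $\rho$, a vertex $s_v$ for each given vertex $v$, and a vertex $o_{ij}$ for each ordered pair $i\ne j$. For $v\in V_i$ and $j\ne i$ take four more vertices $\alpha_{vj},\omega_{vj},\beta_{vj},\gamma_{vj}$. The required edges are $o_{ij}\alpha_{vj}$, $\rho\beta_{vj}$ and $\rho\gamma_{vj}$, all of cost 0. They form $k=\kappa(\kappa-1)+1$ stars. The other edges are

- the edges $\rho s_v$, of cost 1;
- the edges of the paths $s_v,\alpha_{vj},\omega_{vj},\beta_{vj},\gamma_{vj}$, of costs $2,0,0,1$ in this order;
- an edge $\gamma_{vj}\gamma_{wi}$ of cost 0 whenever $v\in V_i$ and $w\in V_j$ are adjacent and $i\neq j$.

Each edge may be used at most once. The vertices $\alpha,\beta,\gamma$ must have degree exactly 2, and the vertices $\omega$ at most 1. The other degrees are free. We claim that a solution of cost at most $B=\kappa+\kappa(\kappa-1)(q+1)$ exists if and only if the clique exists.

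Given a clique $v_1,\dots,v_\kappa$, take the required edges, the edges $\rho s_{v_i}$ and the edges $\gamma_{v_ij}\gamma_{v_ji}$. On the paths of the clique vertices take the first and third edge. On all other paths take the second and fourth. This is a solution of cost $B$.

Conversely, consider a solution of cost at most $B$. No path in it passes through a vertex $\omega$. By connectivity it therefore uses, for each $i$, some edge $\rho s_v$ with $v\in V_i$. It also uses, for each pair $(i,j)$, a number $\sigma_{ij}\ge1$ of edges $s_v\alpha_{vj}$ with $v\in V_i$. If $s_v\alpha_{vj}$ is unused, the degree bounds force $\alpha_{vj}\omega_{vj}$ and then $\beta_{vj}\gamma_{vj}$. So the paths of the pair $(i,j)$ cost at least $2\sigma_{ij}+(q-\sigma_{ij})\ge q+1$.

Since the total is at most $B$, all these estimates are tight. For each $i$ exactly one edge $\rho s_{v_i}$ with $v_i\in V_i$ is used, and $\sigma_{ij}=1$ for all $j\ne i$. No star at a vertex $o_{ij}$ can then connect two vertices $s_v$, so this star must be attached to $s_{v_i}$. By tightness, $\beta_{vj}\gamma_{vj}$ with $v\in V_i$ is unused exactly when $v=v_i$. The degree bounds now force the edge $\gamma_{v_ij}\gamma_{v_ji}$. Hence $v_i$ and $v_j$ are adjacent for all $i\ne j$. □
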